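\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Avg}{\operatorname{Avg}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\lv}{\underline V}
\newcommand{\uv}{\overline V}

\title{Colonel Blotto Games with Favoritism:\\ Efficient Approximation and Universality of the Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Colonel Blotto game with favoritism, two players spread divisible budgets over battlefields with common values, and each battlefield has a head start and an exchange rate between the two players' resources.
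We show, without any complexity assumption, that approximating the value within $\varepsilon$ takes deterministic time $(1/\varepsilon)^{\Theta(1)}$ in the worst case.
The upper bound is a fully polynomial-time approximation scheme for both players' security levels in every game with rational data.
The lower bound comes from a universality theorem: every real number in $(0,1)$ that is computable in time $O(\varepsilon^{-1/23})$ is exactly the value of a game with rational data and a fixed number of battlefields.
Thus $\pi/4$ is such a value, and there is a single game whose value no deterministic Turing machine approximates in time $O(\varepsilon^{-1/25})$.
When $\varepsilon$ is written in binary, approximating the value is EXP-complete.
The lower bounds use both head starts and exchange rates, and do not cover the classical game.
\end{abstract}

\section{Introduction}

In the Colonel Blotto game, two players simultaneously spread fixed budgets over several battlefields, and each battlefield goes to the side that is stronger there~\cite{Bor21,GW50}.
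In many applications the two sides do not start level.
One of them may already have a garrison in place, or its resources may be more effective on some battlefields.
The Colonel Blotto game \emph{with favoritism}~\cite{VL21} models both effects: a bid $x_i$ beats an opposing bid $y_i$ when $x_i>p_i+q_iy_i$.
This model contains the classical game as well as the game without a value of Sion and Wolfe~\cite{SW57}.

The traditional way to solve a Blotto game is to find a formula.
This has succeeded in special cases, such as two battlefields or battlefields of equal value~\cite{GW50,Rob06,MM15}.
Bichler and Ghosh~\cite{BG26a} recently took another route and gave a fully polynomial-time approximation scheme (FPTAS) for all classical games with common values.
They ask whether the running time can be made polynomial in $\log(1/\varepsilon)$.
The two routes are related.
A number built from rationals by arithmetic, roots of polynomials, exponentials and logarithms can be approximated in time polynomial in $\log(1/\varepsilon)$.
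A lower bound on the cost of precision therefore also rules out a formula for the value.

We determine the cost of precision, up to the exponent, for games with favoritism.
Time polynomial in $1/\varepsilon$ is always sufficient, and it is necessary even for one fixed game.
The reason is that the digits of the value can be the output of an arbitrary computation.

\subsection{Our results}

Throughout, the battlefield values are common to both players and sum to one, ties are split equally, and all data are rational.

\paragraph{An FPTAS for arbitrary head starts and exchange rates.}
A game with favoritism need not have a value, but each player has a security level.
We approximate both levels within $\varepsilon$, and compute strategies that attain them within $\varepsilon$, in deterministic time polynomial in the input length and $1/\varepsilon$ (Theorem~\ref{thm:fptas}).
If the game has a value, these strategies form a $2\varepsilon$-Nash equilibrium.
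This extends the FPTAS of~\cite{BG26a} to all games with favoritism; we do not try to match its exponents.

\paragraph{Which numbers are values.}
By the FPTAS, every value is computable in time $O(\varepsilon^{-C})$ for an absolute constant $C$.
Our main result is a converse with a different exponent (Theorem~\ref{thm:universal}).
For numbers in $(0,1)$,
\[
\text{computable in time }O(\varepsilon^{-1/23})
\ \Longrightarrow\ \text{value of a game}
\ \Longrightarrow\ \text{computable in time }O(\varepsilon^{-C}).
\]
The games in the first implication have exchange rates in $\{1,\dots,5\}$ and a fixed, though very large, number of battlefields.
Their values include $\pi/4$, $1/e$, and every algebraic number in $(0,1)$.

\paragraph{Unconditional lower bounds.}
There is a single game whose value is not computable in time $O(\varepsilon^{-1/25})$ (Corollary~\ref{cor:hard}).
For this game, no deterministic algorithm lists an $\varepsilon$-Nash equilibrium in time $(1/\varepsilon)^{o(1)}$.
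When the game is part of the input and $\varepsilon$ is written in binary, approximating the value is EXP-complete (Theorem~\ref{thm:exp}).
Hardness holds for games that have a value and in which everything but the head starts is fixed.

These results answer the question of~\cite{BG26a} negatively for values and explicitly listed equilibria of games with favoritism.
They do not settle it for the classical game, for which it was posed.

\subsection{Further related work}

Vu and Loiseau~\cite{VL21} construct candidate equilibrium marginals for games with favoritism.
They obtain exact equilibria in particular cases and approximate equilibria when there are many battlefields.
Perchet, Rigollet and Le Gouic~\cite{PRL24} couple General Lotto marginals in games without favoritism.
Neither method reaches an arbitrary accuracy on every instance.
Our FPTAS follows~\cite{BG26a} in reducing to a finite game.
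It solves that game with linear optimization oracles, in the manner of Cox, Juditsky and Nemirovski~\cite{CJN17}.

With integer allocations, two-player games with common values have efficient algorithms~\cite{ADH19,BHK23}.
General-sum and multiplayer versions are PPAD-hard~\cite{PK26,BG26b}.
Our lower bounds concern two-player constant-sum games and need no complexity assumption.
The exact value of a zero-sum game whose payoffs are given by a circuit is EXP-complete to compute~\cite{FKS95}.
In our games, the payoff is a weighted sum of a fixed number of comparisons.

Games with a rational payoff function and a transcendental value are classical; see~\cite[Section~4.3]{BGV15}.
Describing the possible values of an invariant in terms of computability is in the spirit of Hochman and Meyerovitch's theorem on entropies of shifts of finite type~\cite{HM10}.
Here the description involves a time bound.

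\section{Model and preliminaries}

Players $A$ and $B$ have budgets $a,b>0$.
Battlefield $i\in[n]$ has a value $v_i>0$, a \emph{head start} $p_i\in\R$ and an \emph{exchange rate} $q_i>0$, with $\sum_iv_i=1$.
An allocation is a nonnegative vector whose sum is at most the player's budget.
If $A$ chooses $x$ and $B$ chooses $y$, then $A$ receives
\[
u(x,y)=\sum_{i=1}^n v_i\,h(x_i,\;p_i+q_iy_i)
\]
and $B$ receives $1-u(x,y)$.
Here $h(s,t)$ is $1$, $1/2$ or $0$ according as $s>t$, $s=t$ or $s<t$.
The classical game has $p_i=0$ and $q_i=1$.

\paragraph{Value and equilibrium.}
A strategy is a probability distribution on allocations.
A strategy $P$ of $A$ \emph{guarantees} $\inf_yu(P,y)$.
The two \emph{security levels}, both measured in $A$'s payoff, are
\[
\lv=\sup_P\inf_y u(P,y)\ \le\ \uv=\inf_Q\sup_xu(x,Q).
\]
The game \emph{has a value} if they are equal.
In an $\varepsilon$-Nash equilibrium, no deviation gains more than $\varepsilon$.
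The two players' supremum gains at $(P,Q)$ add up to $\sup_xu(x,Q)-\inf_yu(P,y)$.
Hence $\varepsilon$-Nash equilibria exist for all $\varepsilon>0$ exactly when the game has a value, and then the payoff of each lies within $\varepsilon$ of the value.

\subsection{Measures and approximation}

We write $\|\mu\|$ for the total mass of a finite measure, $T\mu$ for its image under a map $T$, and $\delta_c$ for the unit mass at $c$.
For measures on $\R$, let
\[
\dist(\mu,\nu)=\sup_I|\mu(I)-\nu(I)|,
\]
where $I$ ranges over all intervals, including single points and $\R$.
If $\mu$ and $\nu$ differ by at most $\tau$ on every half-line $(t,\infty)$, then taking limits and differences gives $\dist(\mu,\nu)\le2\tau$.

\begin{lemma}\label{lem:shift}
If real random variables satisfy $\Prob(S<t)\le\Prob(S'<t)+\tau$ for all $t$, then their distributions have a coupling in which $\Prob(S'>S)\le\tau$.
\end{lemma}
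\begin{proof}
Draw $U$ uniformly from $[0,1]$.
Take $S$ at its quantile $U$, and $S'$ at its quantile $(U-\tau)\bmod1$.
Then $S'\le S$ whenever $U>\tau$.
\end{proof}

\subsection{Input, output, and running time}

Running times refer to deterministic multitape Turing machines.
The input is a game and an accuracy $\varepsilon$, given as rationals of total binary length $L$.
An \emph{explicit} strategy is a list of rational allocations with rational probabilities.
A real number $\xi$ is \emph{computable in time $O(\varepsilon^{-c})$} if some machine, given $m$, outputs an integer $N$ with $|\xi-N2^{-m}|\le2^{-m}$ in $O(2^{cm})$ steps.

\section{Technical overview}

Payoffs in a Blotto game depend on the order of bids and not on their distances.
An error of $\varepsilon$ in payoff therefore limits how much probability can be misplaced, while the location of an atom can matter to any number of digits.
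The approximation scheme handles this by allowing bids with $\operatorname{poly}(L,1/\varepsilon)$ bits.
The lower bound uses such bids as memory.

\paragraph{One atom per configuration.}
We store a whole configuration of a machine in the ternary digits of one point of $[0,1]$.
A run becomes a measure with one atom per step, and it satisfies linear flow equations, as occupation measures do in dynamic programming~\cite{Man60}.
Each atom has a single predecessor, so errors in the equations add up along the run.
By contrast, errors could double at every step of a simulation that combines two earlier results at each gate.

\paragraph{Writing far down the expansion.}
Reading the first digit is an affine map.
Writing the $M$-th digit means adding $2\cdot3^{-M}$, and this constant is too long to appear in the game.
We generate it instead.
Let mass start at $1$ and be divided by $3$ a random number of times.
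The mean and second moment of that number are total masses of auxiliary measures.
Prescribing both forces the variance to vanish, which leaves an atom at $3^{-M}$.

\paragraph{Infinitely many runs in one game.}
For $k=1,2,\dots$, we place the run with $M=2^k$ in an interval at scale $5^{-k}$.
Its output becomes the $k$-th digit of an objective.
We weight this output so lightly that violating the equations by $\tau$ improves the whole objective by only $O(\tau)$.
This linear bound is what makes the value exact: if the objective has a small enough weight in $A$'s payoff, no violation is worth its price.

\paragraph{Enforcing the equations.}
Large head starts turn $A$'s choice of battlefields into a knapsack problem, whose solutions we design.
Within each solution, $A$'s remaining budget imposes one linear inequality on her bids.
Player $B$ can contest at most two battlefields at a time.
His freedom to split his budget between any two of them forces $A$'s bid distributions on different battlefields to be consistent.

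\section{A general approximation scheme}

\begin{theorem}\label{thm:fptas}
Given a game with rational data and a rational $0<\varepsilon<1$, a deterministic algorithm computes, in time polynomial in $L$ and $1/\varepsilon$, rationals within $\varepsilon$ of $\lv$ and $\uv$, and explicit strategies $P,Q$ with
\[
\inf_yu(P,y)\ge\lv-\varepsilon,\qquad\sup_xu(x,Q)\le\uv+\varepsilon.
\]
In particular, $(P,Q)$ is a $(\uv-\lv+2\varepsilon)$-Nash equilibrium.
\end{theorem}

Exchanging the players gives a game with head starts $-p_i/q_i$ and exchange rates $1/q_i$.
It therefore suffices to treat $A$, and to achieve error $O(\varepsilon)$.
In this section, ``polynomial'' refers to $L$ and $1/\varepsilon$.

\subsection{Reducing to a finite game}

The next lemma adapts the candidate and response allocations of~\cite{BG26a}.
Let $\mathcal X$ be the set of $A$'s allocations whose coordinates are fractions with denominator at most $D$.
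Define $\mathcal Y$ in the same way for $B$, with a bound $D'$.

\begin{lemma}\label{lem:finite}
One can compute integers $D,D'$ of polynomial length such that some distribution on $\mathcal X$ guarantees at least $\lv-2\varepsilon$, and for every allocation $y$ of $B$ there is $y'\in\mathcal Y$ with $u(x,y')=u(x,y)$ for all $x\in\mathcal X$.
\end{lemma}

\begin{proof}
Suppose $A$ uses finitely many bids $t$ on battlefield $i$.
Call zero and the nonnegative numbers $(t-p_i)/q_i$ the \emph{levels} of that battlefield.
The outcome of a bid $y_i$ is determined by the largest level $l_i\le y_i$ and by whether $y_i=l_i$.
Player $B$ can realize a choice of these data exactly when $\sum_il_i\le b$, with strict inequality if some $y_i$ is to exceed $l_i$.

Take a strategy guaranteeing at least $\lv-\varepsilon$, and let $K=\lceil1/\varepsilon\rceil$.
Put $t_{i0}=0$, and for $0<j<K$ let $t_{ij}$ be the $j/K$ quantile of its bid on battlefield $i$.
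Round each bid down to the nearest $t_{ij}$.
Each open interval between consecutive $t_{ij}$, or above the last one, has probability at most $1/K$.
Against a fixed opposing bid, the outcome changes only for bids in one such interval.
The rounded strategy thus guarantees at least $\lv-2\varepsilon$.

Keep the joint distribution of the indices $j$, and regard the $t_{ij}$ as variables.
By the first paragraph, feasibility and the guarantee depend only on the signs of
\[
t_{ij},\qquad t_{ij}-t_{ij'},\qquad t_{ij}-p_i,\qquad\sum_it_{ij_i}-a,\qquad\sum_{i\in S}\frac{t_{ij_i}-p_i}{q_i}-b\quad(S\subseteq[n]).
\]
Prescribing these signs gives a feasible system of linear equations and strict inequalities in $nK$ variables, each of polynomial length.
Maximize a common margin, capped at one, in the strict inequalities.
This linear program has an optimal solution of polynomial length, regardless of the number of constraints~\cite[Chapter~10]{Sch86}.
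This determines $D$.

The levels of the bids in $\mathcal X$ have polynomial length.
Hence we can compute a rational $\Delta>0$ of polynomial length that is smaller than every gap between levels, and such that $\sum_il_i<b$ implies $\sum_il_i+n\Delta\le b$.
Given $y$, put $y'_i=l_i$ if $y_i=l_i$, and $y'_i=l_i+\Delta$ otherwise.
This determines $D'$.
\end{proof}

The finite game on $\mathcal X\times\mathcal Y$ therefore has a value in $[\lv-2\varepsilon,\lv]$.
Moreover, a distribution on $\mathcal X$ has the same guarantee in both games.

\subsection{Solving the finite game}

\begin{proof}[Proof of Theorem~\ref{thm:fptas}]
We first write the payoff as an inner product of short vectors.
For $x\in\mathcal X$ and $y\in\mathcal Y$, the numbers $x_i$ and $p_i+q_iy_i$ have polynomial length.
Shifting, scaling by a power of two and rounding down maps them to $\Lambda$-bit codes in a strictly increasing way, with $\Lambda$ polynomial.
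Define vectors $\phi(x)$ and $\psi(y)$ with a coordinate for each battlefield $i$ and binary word $w$ of length at most $\Lambda$.
If $|w|<\Lambda$, then $\phi_{iw}$ indicates that $A$'s code on $i$ begins with $w1$, and $\psi_{iw}/v_i$ indicates that $B$'s code begins with $w0$.
If $|w|=\Lambda$, then $\phi_{iw}$ and $2\psi_{iw}/v_i$ indicate that the respective code equals $w$.
Considering the first differing bit gives $u(x,y)=\langle\phi(x),\psi(y)\rangle$.
The pair $(\phi(x),\psi(y))$ has Euclidean norm at most $R=\sqrt{(n+1)(\Lambda+1)}$.

\paragraph{The iteration.}
Let $\eta=1/\lceil R^2/\varepsilon\rceil$ and $T=\eta^{-2}$.
We maintain a pair $z_t=(f_t,g_t)$, starting from $z_1=0$.
In iteration $t$, choose $x_t\in\mathcal X$ to maximize $\langle\phi(x),g_t\rangle$ and $y_t\in\mathcal Y$ to minimize $\langle f_t,\psi(y)\rangle$, each within $\eta$.
Then set
\[
s_t=\bigl(g_t-\psi(y_t),\ \phi(x_t)-f_t\bigr),\qquad z_{t+1}=z_t-\eta s_t.
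\]
Let $z=(f,g)$, where $f$ and $g$ lie in the convex hulls of $\phi(\mathcal X)$ and $\psi(\mathcal Y)$.
Expanding the inner product and using the choice of $x_t$ and $y_t$ gives
\begin{equation}\label{eq:step}
\langle s_t,z_t-z\rangle\ge\langle f,\psi(y_t)\rangle-\langle\phi(x_t),g\rangle-2\eta.
\end{equation}
If $z=z^*$ comes from an equilibrium of the finite game, the right side is at least $-2\eta$.
Also $\|s_t\|\le\|z_t-z^*\|+2R$.
Hence
\[
\|z_{t+1}-z^*\|^2\le(1+2\eta^2)\|z_t-z^*\|^2+12\eta^2R^2,
\]
and so $\|z_t\|$ and $\|s_t\|$ are $O(R)$ for $t\le T$.
For any $z$ as above, telescoping $\|z_t-z\|^2$ now yields
\[
\frac1T\sum_t\langle s_t,z_t-z\rangle\le\frac{R^2}{2\eta T}+\frac\eta2\max_t\|s_t\|^2=O(\varepsilon).
\]
By~\eqref{eq:step}, the uniform distributions on $(x_t)$ and $(y_t)$ form an $O(\varepsilon)$-Nash equilibrium of the finite game.
We output the first distribution and the payoff of the pair.

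\paragraph{Implementation.}
The vectors $z_t$ have polynomially many nonzero coordinates, each of polynomial length.
Each coordinate of $\phi$ or $\psi$ is a multiple of the indicator of a half-open interval of bids.
The objective for $x_t$ or $y_t$ is therefore a sum of step functions, one per battlefield, with polynomially many pieces and polynomially bounded values.
In each piece only the cheapest admissible bid matters, and continued fractions find it in polynomial time.
Round the values of the pieces down to multiples of $\eta/n$.
The usual knapsack dynamic program then finds, for each rounded total, the least exact cost of attaining it.
The best affordable total gives the required allocation.
\end{proof}

\section{Games with a prescribed value}

\begin{theorem}\label{thm:universal}
There is an integer $n_0$ with the following property.
Every real number in $(0,1)$ that is computable in time $O(\varepsilon^{-1/23})$ is the value of a game with $n_0$ battlefields, rational data, and exchange rates in $\{1,\dots,5\}$.
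\end{theorem}

\begin{corollary}\label{cor:hard}
Some game with rational data has a value that is not computable in time $O(\varepsilon^{-1/25})$.
No deterministic algorithm computes explicit $\varepsilon$-Nash equilibria of this game in time $(1/\varepsilon)^{o(1)}$.
\end{corollary}

\begin{theorem}\label{thm:exp}
Given a game and rationals $t$ and $\varepsilon>0$ in binary, distinguishing $\lv\ge t+\varepsilon$ from $\lv\le t-\varepsilon$ is an EXP-complete promise problem.
It is EXP-hard even for a family of games that all have a value and differ only in their head starts.
\end{theorem}

All three results follow from one formula for the value, given in Proposition~\ref{prop:formula}.
We pass from a machine to a system of equations for one run, then to a program containing all runs, and finally to a game.

\subsection{A machine with a delay line}

Fix a universal one-tape Turing machine $\mathcal U$.
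It takes a description $w$ of a multitape machine and an input $k$ in unary, and reports an output $\mathcal U(w,k)\in\{0,\dots,2^{13}-1\}$ by its halting state.
We choose $\mathcal U$ so that simulating $t\ge k$ steps takes time $\operatorname{poly}(|w|)\,t^2$.
For this, use the quadratic one-tape simulation~\cite{HS65} and carry the description along with the head.

A \emph{delay-line automaton} is a deterministic finite automaton acting on cells $1,2,\dots$, which initially hold a binary word followed by zeros.
With delay $M$, it reads cell $t$ at step $t$, changes state, and adds $0$ or $1$ to cell $t+M$.
A run is \emph{legal} if no cell ever exceeds $1$.
Each halting state carries an output.

\begin{lemma}\label{lem:automaton}
There are a delay-line automaton, an integer $C_0\ge2^{13}$, and a polynomial-time encoding $w\mapsto\widehat w$ with the following properties.
For every $w$ and $k\ge1$, the run on $\widehat w$ with delay $M=2^k$ is legal and halts within $C_0M^2$ steps.
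Its output $d_k(w)$ is either $0$ or $\mathcal U(w,k)$.
It is $\mathcal U(w,k)$ whenever $|w|$, $k$ and the running time of $\mathcal U$ sum to at most $M/C_0$.
\end{lemma}

\begin{proof}
Let $\beta$ be a large power of two.
The word $\widehat w$ has one block of $\beta$ bits for each symbol of $w$ and for a start and an end symbol, and it has zeros in all even positions.
At step $2$ the automaton adds a marker $1$.
At the following even steps it copies the odd-position bits of $\widehat w$, and at odd steps it adds $0$.
These additions are legal because $M$ is even.
If it reads a $1$ in an even cell before finishing the copy, it halts with output $0$.

Otherwise $|\widehat w|\le M+1$ and $\beta$ divides $M$.
From then on every addition is legal, and from step $M+2$ on the automaton reads exactly what it added $M$ steps earlier.
By holding two blocks in its state, it obtains a circular tape of $M/\beta+2$ blocks.
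It sweeps this tape repeatedly and can rewrite each block as a function of its state and the adjacent blocks.
It first finds $k$ by repeated halving: each sweep crosses out every second survivor among $M/\beta$ blocks.
It then simulates one move of $\mathcal U$ per sweep, and ticks off one block per move on a separate track.
It halts with output $0$ if it runs out of space or of unticked blocks.
There are $O(M)$ sweeps of $O(M)$ steps each.
\end{proof}

\subsection{Describing one run by measures}

A \emph{system} has finitely many unknown finite measures on $[0,1]$ and a parameter $M$.
Its constraints have four forms:
\[
\mu=M^{-j}\delta_c,\qquad\mu=\nu+\nu',\qquad\|\mu\|=\|\nu\|,\qquad\mu=\Avg(\nu,\rho).
\]
The first is a \emph{source}, with an integer $j\ge1$ and a rational $c\in[0,1]$.
The last says that some measure on $\{(x,y,y'):3x=y+2y'\}$ has marginals $\mu,\nu,\rho$.
If $\rho$ is concentrated at $c$, this forces $\mu=T_c\nu$, where
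\[
T_c(y)=(y+2c)/3.
\]
An \emph{exact solution} satisfies all constraints and gives each unknown mass at most $1/M$.
In a \emph{$\tau$-solution}, the two sides of each constraint of the first three forms are within distance $\tau$, and each constraint of the last form satisfies
\begin{equation}\label{eq:avg}
\dist(\mu,T_c\nu)\le\tau+2\rho\bigl([0,1]\setminus\{c\}\bigr)\qquad\text{for every }c\in[0,1].
\end{equation}

Auxiliary unknowns let us write longer sums, and multiply or divide by fixed positive integers.
For $c\in\{0,1\}$ we can also write $T_c\nu$, as $\Avg(\nu,\rho)$ with new unknowns satisfying $\rho+\rho'=M^{-1}\delta_c$.
In a $\tau$-solution, an equation written in this way holds within distance $O(\tau)$.

\begin{lemma}\label{lem:system}
For each $w$ there is a system with an unknown $\out$ such that, for every $M=2^k$ with $k\ge1$, some exact solution has $\|\out\|=d_k(w)/(C_0M^5)$, and every $\tau$-solution has
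\[
\|\out\|\ge\frac{d_k(w)}{C_0M^5}-O(M^4\tau).
\]
The implied constant is absolute.
The system depends on $w$ only through the location of one source, which is computable in polynomial time.
\end{lemma}

\begin{proof}
We first generate an atom at $3^{-M}$.
Put $m=M^{-3}$ and impose
\begin{equation}\label{eq:pin}
F+H=M^{-3}\delta_1+T_0F,\qquad G+F=M^{-2}\delta_1+T_0G,\qquad\|2G+F\|=\|M^{-1}\delta_1\|.
\end{equation}
An exact solution is
\[
F=m\sum_{j=0}^{M-1}\delta_{3^{-j}},\qquad G=m\sum_{j=0}^{M-1}(M-1-j)\,\delta_{3^{-j}},\qquad H=m\,\delta_{3^{-M}}.
\]

In a $\tau$-solution, comparing total masses shows that $\|H\|$, $\|F\|$ and $\|G\|$ are within $O(\tau)$ of $m$, $Mm$ and $M(M-1)m/2$.
Fix $\theta\in[1,3)$, and let $F_j,G_j,H_j$ be the masses that the three measures give to $[0,\theta3^{-j}]$.
For $j\ge1$ this interval omits $1$, so
\[
F_j+H_j=F_{j-1}+O(\tau),\qquad G_j+F_j=G_{j-1}+O(\tau).
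\]
Since $H_j\le m+O(\tau)$, the first recurrence gives $F_j\ge(M-j)m-O(M\tau)$ for $j\le M$.
The second gives
\[
\sum_{j=1}^MF_j\le\|G\|+O(M\tau)=\sum_{j=1}^{M-1}(M-j)m+O(M\tau).
\]
Thus $F_M=O(M^2\tau)$.
The first recurrence now gives $H_M\ge m-O(M^2\tau)$ and $H_{M+1}=O(M^2\tau)$.
Take $\theta=1$ in the former bound and let $\theta\uparrow3$ in the latter.
This shows that
\begin{equation}\label{eq:atom}
H\bigl([0,1]\setminus\{3^{-M}\}\bigr)=O(M^2\tau).
\end{equation}

\paragraph{The run.}
If cells $t,t+1,\dots$ hold bits $c_1,c_2,\dots$ just before step $t$, put $x_t=\sum_j2c_j3^{-j}$.
When the automaton reads $c$ and adds $c'$,
\[
x_{t+1}=T_c^{-1}(x_t)+2c'\,3^{-M}.
\]
For each nonhalting state $s$ and bit $c$, introduce unknowns $f_{sc},f'_{sc},f''_{sc}$ with $f_{sc}=T_cf'_{sc}$.
If the transition at $(s,c)$ adds $0$, impose $f''_{sc}=f'_{sc}$.
If it adds $1$, impose
\[
T_0f''_{sc}=\Avg(f'_{sc},\rho_{sc}),\qquad\rho_{sc}+\rho'_{sc}=H.
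\]
When $H$ is concentrated at $3^{-M}$, this says that $f''_{sc}$ is $f'_{sc}$ translated by $2\cdot3^{-M}$.
For each nonhalting state $s$, impose
\[
f_{s0}+f_{s1}=\sum_{(s',c)\text{ leading to }s}f''_{s'c},
\]
with the extra term $M^{-5}\delta_{x_1}/C_0$ on the right if $s$ is the initial state.
Finally, let $\out$ be the sum of the $f''_{sc}$ over the halting transitions, each multiplied by its output.

For an exact solution, every step $t$ contributes an atom of mass $M^{-5}/C_0$ at $x_t$ to the unknown $f_{sc}$ of that step.
These atoms have total mass at most $M^{-3}=\|H\|$, so each $\rho_{sc}$ can be split off from $H$.
All masses are at most $1/M$, and $\|\out\|$ is as claimed.

Now take a $\tau$-solution, and suppose step $t$ reads $c$ in state $s$.
The point $x_t$ lies outside $T_{1-c}([0,1])$, so $f_{s,1-c}\{x_t\}=O(\tau)$.
By~\eqref{eq:avg} and~\eqref{eq:atom},
\[
f''_{sc}\{x_{t+1}\}\ge(f_{s0}+f_{s1})\{x_t\}-O(M^2\tau).
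\]
All other terms in the equation of the next state are nonnegative.
The atom that follows the true run therefore loses $O(M^2\tau)$ mass in each of at most $C_0M^2$ steps.
\end{proof}

\subsection{Combining all runs}

A \emph{program} has unknown probability measures $\mu_0,\dots,\mu_K$ on $[0,1]$ and finitely many constraints of two forms.
\begin{itemize}
\item An \emph{identity} equates the sum of two unknowns with the sum of two unknowns.
\item An \emph{inequality} $\sum_j\alpha_jX_j\le c$ requires a coupling of at most three specified unknowns that satisfies it almost surely.
The coefficients lie in $\{\pm1,\dots,\pm5\}$, and the \emph{bound} $c$ is a rational in $[-1,1]$.
\end{itemize}
Every program contains the inequality $X\le0$ for $\mu_0$, so that $\mu_0=\delta_0$.
The \emph{cost} is the mass that one designated unknown gives to $(0,1]$.
In a \emph{$\tau$-solution}, each identity holds within distance $\tau$, and each inequality has a coupling that violates it with probability at most $\tau$.
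A program is \emph{$C$-stable with optimum $\xi$} if some exact solution has cost $\xi$ and, for all $\tau\ge0$, every $\tau$-solution has cost at least $\xi-C\tau$.

\begin{lemma}\label{lem:program}
There is an absolute constant $C$ such that for each $w$ some program is $C$-stable with optimum $C_0^{-1}\sum_{k\ge1}d_k(w)2^{-11k}$.
Only the bounds of the program depend on $w$, and they are computable in polynomial time.
\end{lemma}

\begin{proof}
We regard an unknown as a measure of mass at most one on $(0,1]$, with the remaining mass placed at $0$.
Then $\mu=\nu+\nu'$ is the identity $\mu+\mu_0=\nu+\nu'$.
Two opposite inequalities express $\mu=\delta_c$, and two more express $\mu=D\nu$, where $D(x)=x/5$.
As before, we combine these with auxiliary unknowns.
In a $\tau$-solution, the resulting equations hold up to $O(\tau)$ on every interval in $(0,\infty)$.
In this proof, $\approx$ and $\lesssim$ hide an additive $O(\tau)$ that is uniform in $k$ and $w$.

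The $k$-th \emph{layer} is the image $I_k$ of $[0,1]$ under $e_k(x)=5^{-k}(4+x)$.
Below it lies the \emph{gap} $(5^{-k},4\cdot5^{-k})$, followed by $I_{k+1}=D(I_k)$.
Each unknown $\mu$ of the system in Lemma~\ref{lem:system} becomes an unknown of the program.
Its intended value is $\sum_ke_k\mu^k$, where $\mu^k$ is its value in the exact solution for $M=2^k$.
This has mass at most $\sum_k2^{-k}=1$.
Conversely, in a $\tau$-solution of the program, define $\mu^k$ by restricting $\mu$ to $I_k$ and applying $e_k^{-1}$.
We add constraints that hold for the intended values and make these measures an $O(2^k\tau)$-solution of the system for $M=2^k$.

\paragraph{Sums and sources.}
Sums are copied unchanged.
A source $\mu=M^{-j}\delta_c$ becomes
\[
\mu=2^{-j}\delta_{e_1(c)}+2^{-j}D\mu.
\]
The right side is a contraction with factor at most $1/2$ for the distance on $(0,\infty)$.
So $\mu$ is within $O(\tau)$ of the fixed point $\sum_k2^{-jk}\delta_{e_k(c)}$.

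\paragraph{Masses.}
In the same way, we obtain an unknown $Z$ close to $\sum_k2^{-k}\delta_{e_k(1)}$.
Give each unknown $\mu$ of the system a \emph{clock} $Z_\mu$, with $Z_\mu+Z'_\mu=Z$.
For $X\sim\mu$ and $X'\sim Z_\mu$, impose $X\le X'$ and $4X'\le5X$.
The intended clock is $\sum_k\|\mu^k\|\delta_{e_k(1)}$.
In a $\tau$-solution,
\[
\mu(5^{-k},1]\ \lesssim\ Z_\mu(5^{-k},1]\ \approx\ Z_\mu[5^{1-k},1]\ \lesssim\ \mu[4\cdot5^{-k},1].
\]
Hence these four masses agree up to $O(\tau)$, and $\mu$ gives mass $O(\tau)$ to each gap.
We can therefore replace $\|\mu\|=\|\nu\|$ by $Z_\mu=Z_\nu$.

\paragraph{Averages.}
Replace $\mu=\Avg(\nu,\rho)$ by $Z_\mu=Z_\nu=Z_\rho$ and the two inequalities $3X\ge Y+2Y'$ and $3X\le Y+2Y'$, where $X,Y,Y'$ have distributions $\mu,\nu,\rho$.
We claim that both couplings nearly respect the layers.
Let $E_k,E'_k,E''_k$ be the events that $X,Y,Y'$, respectively, exceed $5^{-k}$.
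Their probabilities agree up to $O(\tau)$.
Let $s_k$ be the largest probability of a difference of two of these events, so $s_0=0$.
Ignoring an event of probability $O(\tau)$, assume that the inequality holds and that no variable lies in the $k$-th gap.

In the first coupling, $E'_k$ and $E''_k$ each imply $3X\ge4\cdot5^{-k}$, and hence $E_k$.
Thus $s_k=O(\tau)$.
In the second coupling, $E_k$ implies $Y+2Y'\ge12\cdot5^{-k}$.
If one of $Y,Y'$ is then at most $5^{-k}$, the other exceeds $5^{1-k}$.
So $E_k\setminus E'_k$ and $E_k\setminus E''_k$ have probability at most $s_{k-1}+O(\tau)$.
The reverse differences have nearly the same probabilities, and it follows that $s_k\le2s_{k-1}+O(\tau)$.

In both couplings, therefore, the three events $X\in I_k$, $Y\in I_k$ and $Y'\in I_k$ coincide outside an event of probability $O(2^k\tau)$.
Fix $c\in[0,1]$, and discard also the event that $Y'\in I_k\setminus\{e_k(c)\}$.
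Since $e_k$ is affine and increasing, the two couplings bound $\mu^k(t,\infty)-(T_c\nu^k)(t,\infty)$ from below and from above.
Its absolute value is at most $O(2^k\tau)+\rho^k([0,1]\setminus\{c\})$.
This gives~\eqref{eq:avg} with tolerance $O(2^k\tau)$.

\paragraph{The cost.}
Add unknowns $R$ and $S$, with $S$ designated as the cost, and impose
\[
S+D(64R)=\out/64+R.
\]
This is solved by
\[
S=\sum_{l\ge1}64^{-l}e_1\out^l,\qquad R=\sum_{k\ge1}\sum_{l>k}64^{k-l-1}e_k\out^l,
\]
and the cost is $\sum_k64^{-k}\|\out^k\|$, the claimed optimum.
In a $\tau$-solution,
\[
S(I_k)+64R(I_{k-1})\approx\|\out^k\|/64+R(I_k),
\]
where $R(I_0)=0$ because $I_0=[4,5]$.
Multiply by $64^{1-k}$ and sum over $k\ge1$.
The terms with $R$ cancel, so the cost is at least $\sum_k64^{-k}\|\out^k\|-O(\tau)$.
By Lemma~\ref{lem:system} with tolerance $O(2^k\tau)$, each $\|\out^k\|$ falls short of its exact value by at most $O(2^{5k}\tau)$.
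Since $\sum_k64^{-k}2^{5k}=1$, the total shortfall is $O(\tau)$.
\end{proof}

\subsection{From programs to games}

\begin{lemma}\label{lem:game}
Fix a constant $C$ and a program, except for its bounds.
There are rational values and budgets, exchange rates in $\{1,\dots,5\}$, rationals $r_0,r_1>0$, and head starts that are rational affine functions of the bounds, with the following property.
Whenever the program is $C$-stable with optimum $\xi$, the game has value $r_0-r_1\xi$.
\end{lemma}

The proof takes up this subsection.
We use unnormalized values and divide by their sum at the end.
Implied constants do not depend on the bounds or on a rational parameter $0<\lambda\le1/2$, which we choose last.
First add to the program, for each $\ell\ge1$, the inequality $X-X'\le1$ with $X\sim\mu_\ell$ and $X'\sim\mu_0$.
These inequalities always hold.

\subsubsection{The construction}

\paragraph{Channels and rules.}
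A \emph{channel} $e$ is an occurrence of an unknown $\mu_{\ell(e)}$ with a coefficient $\alpha_e$.
A \emph{rule} is a set of at most three channels with a bound $c$, and it stands for $\sum_e\alpha_ex_e\le c$.
We create them as follows, using new channels each time.
\begin{enumerate}
\item An inequality gives one channel per term and one rule.
\item An identity gives, for each $\sigma\in\{1,-1\}$, two channels with coefficient $\sigma$ for its left side and two with coefficient $-\sigma$ for its right side.
Each of the four pairs of a left and a right channel is a rule with bound $0$.
\item The cost unknown gives one channel with coefficient $1$ and two rules, with bounds $0$ and $1$.
We call the second rule \emph{costly}.
\end{enumerate}
An exact solution with cost $\xi$ yields a measure for each rule, supported on its inequality, such that the marginals on each channel $e$ add up to $\mu_{\ell(e)}$.
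For an identity whose two sides equal $\nu$, give the pair $(\mu,\mu')$ the measure $\frac{d\mu}{d\nu}\frac{d\mu'}{d\nu}\,\nu$ on the diagonal.
Give the costly rule the restriction of the cost unknown to $(0,1]$, which has mass $\xi$.

\paragraph{Windows.}
Let $J=2K+1$ and $j^*=J-j$.
For $-1\le j\le J+1$ put
\[
\omega=\frac1{300(J+2)},\qquad z_j=\frac{1-\omega}2+30\,\omega\Bigl(j-\frac J2\Bigr),\qquad\gamma_j=z_j-\omega.
\]
Then $0.44<z_j<0.55$ and $z_j+z_{j^*}+\omega=1$.
\emph{Window} $j$ is $[z_j,z_j+\omega]$, so windows $j$ and $j^*$ are mirror images about $1/2$.
A channel $e$ of the unknown $\mu_\ell$ represents a real coordinate $x$ by
\[
s_e(x)=\begin{cases}z_\ell+\omega x,&\alpha_e>0,\\1-z_\ell-\omega x,&\alpha_e<0.\end{cases}
\]
Its window $j(e)$ is $\ell$ in the first case and $\ell^*$ in the second.

\paragraph{Patterns.}
Battlefields come in \emph{types}, each with many identical copies.
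Each channel $e$ is a type, with exchange rate $|\alpha_e|$.
A \emph{pattern} consists of a set of channels, an \emph{allowance}, and a further type of its own, called its \emph{key}, with exchange rate $1$.
The patterns are the following.
\begin{center}
\begin{tabular}{lll}
\toprule
Pattern&Channels&Allowance\\
\midrule
each rule, with bound $c$&those of the rule&$z_0+\sum_e|\alpha_e|s_e(0)+\omega c$\\
a \emph{filler} for each channel $e$&$e$&$z_0+|\alpha_e|(z_{j(e)-1}+\omega)$\\
\emph{anchor} $j$, for $-1\le j\le J$&none&$z_j+\omega$\\
\bottomrule
\end{tabular}
\end{center}
All allowances lie in $(0,10)$.
Keys of rules and fillers are called \emph{tags}.
We identify an anchor with its key.

Number the channels $1,\dots,N$, and give channel $e$ the \emph{size} $n_e=4^{N+1}+4^e$.
Fix an odd integer $n_*>6\max_en_e$.
The size of a key is $n_*$ minus the sizes of the channels in its pattern, so it is odd and exceeds $n_*/2$.
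The budgets are $a=20n_*$ and $b=1$.
A type of size $n_i$ has head start $20n_i$, reduced by the allowance if the type is a key.

Player $A$ \emph{enters} a battlefield if $x_i\ge p_i$, and the \emph{strength} of the entry is $(x_i-p_i)/q_i$.
She loses every battlefield she does not enter, and $B$ beats an entry by bidding more than its strength.
She cannot afford two keys, or entries of total size above $n_*$.
If the total size is exactly $n_*$, then by parity she enters one key.
The remaining entries have total size below $4\cdot4^{N+1}$, so there are at most three of them.
Their base-four digits then show that they are one copy of each channel of the key's pattern.
In this case we say that she \emph{plays the pattern}.
Her strengths, weighted by the exchange rates, can sum to at most its allowance.
For a rule with tag strength $s$ and channel strengths $s_e(x_e)$, this reads
\begin{equation}\label{eq:budget}
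\frac{s-z_0}\omega+\sum_e\alpha_ex_e\le c.
\end{equation}

\paragraph{Tests.}
In the \emph{test} $(i,j)$, player $B$ bids $\gamma_j$ on a uniformly random copy of type $i$, and $1-\gamma_j=z_{j^*}+2\omega$ on a uniformly random copy of anchor $j^*$.
If the two types coincide, he uses distinct copies.
We use the following tests and weights.
\begin{center}
\begin{tabular}{lc}
\toprule
Test&Weight\\
\midrule
$(e,j(e))$, for each channel $e$&$4$\\
$(e,j(e)+1)$, for each channel $e$&$1$\\
$(i,0)$, for each tag $i$&$24J$\\
$(\text{anchor }j-1,\ j)$, for $0\le j\le J+1$&$1$\\
\bottomrule
\end{tabular}
\end{center}
Let $W$ be the total weight, and let $Q$ be the strategy that picks a test with probability proportional to its weight.
Every bid that a test places on an anchor exceeds its allowance.
Let $W_j\le2W$ be the total weight of these bids on anchor $j$.

\paragraph{Values.}
A tag of size $n_i$ has $2Jn_i$ copies, and any other type of size $n_i$ has $n_i$ copies.
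A channel has value $n_e$.
The tag of a rule with $d$ channels has value $n_i+d/W$, reduced by $\lambda$ if the rule is costly.
The tag of a filler has value $n_i+5/W$.
Anchor $j$ has value $n_*/\bigl(1-W_j/(Wn_*)\bigr)$.
Let $\kappa_i$ be the value of type $i$ divided by its number of copies.
Then $\kappa_i=1$ for channels, and $1/(4J)\le\kappa_i\le1/J$ for tags.

\subsubsection{Payoffs against the tests}

Call an allocation \emph{regular} if it plays a pattern, its tag (if any) has strength at least $\gamma_0$, and, in the case of a rule, each channel $e$ has strength at least $\gamma_{j(e)}$.

In a regular filler, the channel has strength at most $z_{j(e)-1}+2\omega<\gamma_{j(e)}$.
In a regular rule, write the strengths as $z_0+\omega t_0$ and $z_{j(e)}+\omega t_e$.
All of $t_0$ and the $t_e$ are at least $-1$, and~\eqref{eq:budget} gives $t_0+\sum_e|\alpha_e|t_e\le16$.
So $t_e\le27$, and each channel has strength below $\gamma_{j(e)+1}$.

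Let $u^+$ be $A$'s payoff when she wins all ties.
Against $Q$, an entry of type $i$ loses an expected value of $\kappa_i/W$ times the weight of the bids on type $i$ that exceed its strength.
A regular rule with $d$ channels thus loses $d/W$, and a regular filler loses $5/W$.
An irregular rule loses at least $5/W$, and an irregular filler at least $6/W$.
An anchor earns $n_*$ by the choice of its value.
An allocation that plays no pattern enters battlefields worth at most $n_*-1+5/W$.
Since $W\ge24$, we conclude that
\begin{equation}\label{eq:Q}
u^+(x,Q)\ \begin{cases}=n_*-\lambda&\text{if $x$ is regular and plays the costly rule},\\=n_*&\text{if $x$ is any other regular allocation},\\\le n_*-1/W&\text{otherwise}.\end{cases}
\end{equation}

\subsubsection{A strategy from an exact solution}

Take an exact solution with cost $\xi$.
We define a finite measure on regular allocations, with every tag at strength $z_0$ and all copies chosen uniformly.
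Each rule is played according to its measure, with strengths $s_e(x_e)$.
The filler of $e$ has mass $j(e)$ and channel strength $z_{j(e)-1}+\omega$.
Anchor $j$ has strength $z_j+\omega$ and mass $(j+1)/\kappa_i$, where $i$ is its type.
The rules of each inequality, each identity and the cost have total mass $1$, $4$ and $1$, respectively.
So the total mass $\Theta\ge1$ is a rational number that does not depend on the solution, the bounds or $\lambda$.
Dividing by $\Theta$ gives a strategy $P^*$.

Let $\Gamma$ be the sum, over $\ell$, of the images of $\mu_\ell$ under $x\mapsto z_\ell+\omega x$ and $x\mapsto1-z_\ell-\omega x$.
It is symmetric about $1/2$ and gives mass one to each of the windows $0,\dots,J$.
It has a unit atom at $z_0$, because $\mu_0=\delta_0$.
Put $g(y)=\Gamma[0,y)+\Gamma\{y\}/2$, so that $g(y)+g(1-y)=J+1$.

With ties split equally, a bid $y$ on any one battlefield takes at most $g(y)/\Theta$ from $A$ in expectation.
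Indeed, the strengths of a channel follow $\Gamma$ in its own window, and its filler holds the mass of all lower windows at the top of the highest of them.
An anchor, weighted by $\kappa_i$, likewise holds the mass of windows $0,\dots,j$ at the top of window $j$.
A tag, weighted by $\kappa_i$, has mass at most one, placed at $z_0$.

Since $g$ vanishes below $z_0>1/3$, at most two bids of $B$ take anything.
Together they take at most $(J+1)/\Theta$.
Each test $(i,j)$ takes exactly this amount, namely $j/\Theta$ from type $i$ and $(j^*+1)/\Theta$ from the anchor, and it involves no tie.
Hence $Q$ is a best response to $P^*$, and~\eqref{eq:Q} gives
\begin{equation}\label{eq:lower}
\lv\ge n_*-\lambda\xi/\Theta.
\end{equation}

\subsubsection{An approximate solution from a strategy}

Let $P$ be any strategy of $A$, and let $\pi$ be the probability that it is regular and plays the costly rule.
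Define $\tau$ by
\begin{equation}\label{eq:tau}
\inf_yu^+(P,y)=n_*-\lambda\pi-\tau.
\end{equation}
By~\eqref{eq:Q}, we have $\tau\ge0$, and $P$ is irregular with probability at most $W\tau$.
We claim that there are constants $\tau_0,C_1>0$ such that
\begin{equation}\label{eq:claim}
\tau\le\tau_0\quad\Longrightarrow\quad\pi\ge\xi/\Theta-C_1\tau.
\end{equation}
To prove this, condition $P$ on being regular.
This changes $\pi$ and all payoffs by $O(\tau)$.
By~\eqref{eq:Q} and~\eqref{eq:tau}, $Q$ is then within $O(\tau)$ of a best response.
Again $\approx$ and $\lesssim$ hide an additive $O(\tau)$.

Let $g_i(y)$ be $\kappa_i$ times the probability of entering type $i$ with strength below $y$.
By bidding $y$ and $1-y$ on random copies of types $i$ and $i'$, player $B$ takes $g_i(y)+g_{i'}(1-y)$.
If $U$ is the amount taken by $Q$, then
\begin{equation}\label{eq:pair}
g_i(y)+g_{i'}(1-y)\lesssim U\qquad\text{for all $i,i'$ and $y\in[0,1]$}.
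\end{equation}
Since $U$ is an average over the tests with fixed positive weights, every test takes $U+O(\tau)$.

\paragraph{Probabilities of the patterns.}
Let $L_j=g_i(1)$, where $i$ is anchor $j$.
For a channel $e$, let $f_e$ be the probability of its filler, and let $\nu_e$ be the unnormalized distribution of its coordinate $x_e$ over all rules.
The tests of the tags and anchors give $L_J\approx U$ and $L_{j-1}+L_{j^*}\approx U$.
Hence $L_{-1}\approx0$, and the increment $L_j-L_{j-1}$ is nearly the same at $j$ and at $j^*$.
The two tests of a channel in window $j$ give
\[
f_e\approx L_{j-1},\qquad\|\nu_e\|\approx L_j-L_{j-1}.
\]
The two channels of each added inequality $X-X'\le1$ have equal mass.
So all increments are within $O(\tau)$ of one number $m$, and
\[
L_j\approx(j+1)m,\qquad U\approx(J+1)m,\qquad f_e\approx j(e)m,\qquad\|\nu_e\|\approx m.
\]
Adding the probabilities of all patterns gives $m\Theta\approx1$.
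If $\tau_0$ is small, we can therefore normalize each $\nu_e$ to a probability measure $\bar\nu_e$ while keeping errors $O(\tau)$.

\paragraph{Consistency between channels.}
Apply~\eqref{eq:pair} with $y\uparrow z_j$ and with $i'$ equal to anchor $j^*$.
This gives $g_i(z_j)\lesssim jm$.
Hence tags lie below $z_0$ with probability $O(\tau)$, and by~\eqref{eq:budget} the inequality of a rule is violated with probability $O(\tau)$.
Likewise, $\bar\nu_e$ puts mass $O(\tau)$ on strengths below its window.
These are the coordinates $x<0$ if $\alpha_e>0$, and $x>1$ if $\alpha_e<0$.

Next let $e,e'$ be channels of $\mu_\ell$ with $\alpha_e>0>\alpha_{e'}$.
Their fillers have total probability $Jm+O(\tau)$.
Applying~\eqref{eq:pair} with $y=z_\ell+\omega t$ gives
\begin{equation}\label{eq:mirror}
\bar\nu_e\{x<t\}+\bar\nu_{e'}\{x>t\}\lesssim1\qquad(0\le t\le1).
\end{equation}
Every unknown has a channel with a positive coefficient.
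Define a probability measure $\mu_\ell$ on $[0,1]$ by letting $\mu_\ell[0,t)$, for $0<t\le1$, be the maximum of $\bar\nu_e\{x<t\}$ over these channels.
Then every channel satisfies
\begin{equation}\label{eq:dom}
\bar\nu_e\{\alpha_ex<t\}\lesssim\mu_{\ell(e)}\{\alpha_ex<t\}\qquad\text{for all }t\in\R.
\end{equation}
For thresholds inside the window, this follows from the definition if $\alpha_e>0$, and from~\eqref{eq:mirror} and a one-sided limit if $\alpha_e<0$.
For the remaining thresholds, either the left side is $O(\tau)$ or the right side is $1$.

\paragraph{The constraints.}
For an inequality, its rule supplies a coupling $(x_e)$ of the $\bar\nu_e$ that violates it with probability $O(\tau)$.
By~\eqref{eq:dom} and Lemma~\ref{lem:shift}, we can attach to each $x_e$ a variable $X_e\sim\mu_{\ell(e)}$ with $\alpha_eX_e\le\alpha_ex_e$ outside an event of probability $O(\tau)$.
The $X_e$ form the required coupling.

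For an identity, fix $\sigma$ and the half-line $\{\sigma x\ge t\}$.
Up to $O(\tau)$, the left side gives it no more mass than the left channels do, by~\eqref{eq:dom}.
These give it no more than the right channels do, by the four rules.
Those in turn give it no more than the right side does, by~\eqref{eq:dom} and a limit.
This holds for both signs $\sigma$, and both sides have mass two.
So the two sides are within distance $O(\tau)$.

Thus the $\mu_\ell$ form an $O(\tau)$-solution.
If $e$ is the cost channel, then by~\eqref{eq:dom} the cost is at most $\bar\nu_e\{x>0\}+O(\tau)$.
The rule with bound $0$ contributes only $O(\tau)$ to this mass, so the cost is at most $\Theta\pi+O(\tau)$.
Stability now gives~\eqref{eq:claim}.

\begin{proof}[Completion of the proof of Lemma~\ref{lem:game}]
Choose $\lambda\le\min\{1/2,\tau_0,1/C_1\}$.
If $\tau\le\tau_0$, then~\eqref{eq:claim} gives $\lambda\pi+\tau\ge\lambda\xi/\Theta$.
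If $\tau>\tau_0$, the same holds because $\xi\le1\le\Theta$.
By~\eqref{eq:tau},
\[
\sup_P\inf_yu^+(P,y)\le n_*-\lambda\xi/\Theta.
\]
We now use the Kneser--Fan theorem~\cite[Theorem~4.2]{Sio58}.
It says that $\sup\inf=\inf\sup$ for a function on two convex sets that is affine in each variable, provided that the maximizer's set is compact and the function is upper semicontinuous in the maximizer's variable.
The payoff $u^+$ is bounded and upper semicontinuous in $x$.
Against any strategy of $B$, it is therefore upper semicontinuous on the weakly compact set of $A$'s strategies.
Since $u\le u^+$, we obtain $\uv\le n_*-\lambda\xi/\Theta$.
Together with~\eqref{eq:lower}, this shows that the game has value $n_*-\lambda\xi/\Theta$ before normalization.
The bounds enter the game only through the allowances of the rules.
\end{proof}

\subsection{Completing the proofs}

Combining Lemmas~\ref{lem:program} and~\ref{lem:game}, and absorbing $C_0$ into $r_1$, gives the promised formula.

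\begin{proposition}\label{prop:formula}
There are rationals $r_0,r_1>0$ and games $\mathcal G(w)$, computable from $w$ in polynomial time, such that $\mathcal G(w)$ has value
\[
r_0-r_1\sum_{k\ge1}d_k(w)\,2^{-11k}.
\]
The games have rational data and exchange rates in $\{1,\dots,5\}$, and they differ only in their head starts.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $\xi\in(0,1)$ be computable in time $O(\varepsilon^{-1/23})$.
Choose an integer $S$ with $S\xi>1$ and $S(1-\xi)>1$, and put $\zeta=-S\xi/r_1$.
In time $O(2^{11k/23})$ we can compute an integer $N_k$ with $1\le2^{11k}\zeta-N_k\le3$.
Then $N_k-2^{11}N_{k-1}$ lies in $[0,2^{13})$.
Let $w$ describe a machine that outputs this number on input $k$.
The machine $\mathcal U$ simulates it in time $O(2^{22k/23})=o(2^k)$.
So $d_k(w)=N_k-2^{11}N_{k-1}$ for all large $k$.
The series in Proposition~\ref{prop:formula} then telescopes to $\zeta$ plus a rational number.

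Hence, if $V$ is the value of $\mathcal G(w)$, the number $r=S\xi-V$ is rational.
Since $0\le V\le1$, both $r$ and $r'=S-1-r$ are positive.
Add two battlefields with exchange rate $1$.
The first has value $r$ and head start below $-b$, so $A$ always wins it.
The second has value $r'$ and head start above $a$, so she always loses it.
The battlefield values now sum to $S$.
After normalization, the game has value $(V+r)/S=\xi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
We diagonalize, as in~\cite{HS65}.
Let $\xi=1/4+\sum_{m\ge1}c_m4^{-m}$, where the digits $c_m\in\{0,2\}$ are chosen in order.
At stage $m$, take the machine whose index is the exponent of $2$ in $m$.
Run it on input $2m+1$ for $2^{\lfloor m/12\rfloor}$ steps of a universal machine that simulates $t$ steps of any fixed machine in time $O(t\log t)$~\cite{HS66}.
The two choices of $c_m$ confine $\xi$ to intervals at distance $\frac43\,4^{-m}$ from each other.
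If the simulation returns an approximation, choose $c_m$ so that its error exceeds $2^{-2m-1}$.
Otherwise put $c_m=0$.

Computing $\xi$ within $2^{-p}$ takes time $\operatorname{poly}(p)\,2^{p/24}$, so $\xi$ is the value of a game by Theorem~\ref{thm:universal}.
A machine running in time $O(2^{p/25})$ on input $p$ is tried at infinitely many stages.
Since $2/25<1/12$, its simulation finishes at every sufficiently late one, so it does not compute $\xi$.
Finally, the payoff of an explicit $\varepsilon$-Nash equilibrium is within $\varepsilon$ of $\xi$ and can be evaluated in time polynomial in the length of the equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Membership in EXP follows from Theorem~\ref{thm:fptas}.
For hardness, fix a language in EXP and an instance $s$.
Let $k_s$ be a sufficiently large polynomial in $|s|$.
Let $w$ describe the machine that outputs $1$ if its input is $k_s$ and $s$ is in the language, and $0$ otherwise.
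By Lemma~\ref{lem:automaton}, $d_{k_s}(w)$ indicates membership, and all other $d_k(w)$ vanish.
The value of $\mathcal G(w)$ is therefore $r_0-r_12^{-11k_s}$ if $s$ is in the language and $r_0$ if it is not.
Take $\varepsilon=r_12^{-11k_s-1}$ and $t=r_0-\varepsilon$.
This proves hardness, since EXP is closed under complement.
\end{proof}

\section{Conclusion}

For Colonel Blotto games with favoritism, time polynomial in $1/\varepsilon$ is sufficient for approximating the value, and in the worst case it is necessary.
Up to the exponent, being computable in this time is the only restriction on which numbers in $(0,1)$ are values.

Our construction uses head starts to prescribe which battlefields are entered together, and exchange rates to shift the digits of a bid.
We do not know whether either can be removed, and in particular whether the classical game is universal in the same sense.
It would also be interesting to find the smallest number of battlefields for which universality holds, and to narrow the gap between the exponents in the upper and lower bounds.

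\begin{thebibliography}{ADH+19}
\bibitem[ADH+19]{ADH19} A.~Ahmadinejad, S.~Dehghani, M.~Hajiaghayi, B.~Lucier, H.~Mahini and S.~Seddighin. From duels to battlefields: Computing equilibria of Blotto and other games. \emph{Mathematics of Operations Research} 44, 2019.
\bibitem[BHK+23]{BHK23} D.~Beaglehole, M.~Hopkins, D.~Kane, S.~Liu and S.~Lovett. Sampling equilibria: Fast no-regret learning in structured games. \emph{SODA}, 2023.
\bibitem[BG26a]{BG26a} M.~Bichler and A.~Ghosh. Efficient equilibrium computation in Colonel Blotto games. arXiv:2611.05221, 2026.
\bibitem[BG26b]{BG26b} M.~Bichler and A.~Ghosh. The complexity of discrete Colonel Blotto games. arXiv:2612.00487, 2026.
\bibitem[BGV15]{BGV15} J.~Bolte, S.~Gaubert and G.~Vigeral. Definable zero-sum stochastic games. \emph{Mathematics of Operations Research} 40, 2015. arXiv:1301.1967.
\bibitem[Bor21]{Bor21} \'E.~Borel. La th\'eorie du jeu et les \'equations int\'egrales \`a noyau sym\'etrique. \emph{Comptes Rendus de l'Acad\'emie des Sciences} 173, 1921.
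\bibitem[CJN17]{CJN17} B.~Cox, A.~Juditsky and A.~Nemirovski. Decomposition techniques for bilinear saddle point problems and variational inequalities with affine monotone operators. \emph{Journal of Optimization Theory and Applications} 172, 2017.
\bibitem[FKS95]{FKS95} J.~Feigenbaum, D.~Koller and P.~Shor. A game-theoretic classification of interactive complexity classes. \emph{Structure in Complexity Theory}, 1995.
\bibitem[GW50]{GW50} O.~Gross and R.~Wagner. A continuous Colonel Blotto game. RAND Memorandum RM-408, 1950.
\bibitem[HS65]{HS65} J.~Hartmanis and R.~E.~Stearns. On the computational complexity of algorithms. \emph{Transactions of the AMS} 117, 1965.
\bibitem[HS66]{HS66} F.~C.~Hennie and R.~E.~Stearns. Two-tape simulation of multitape Turing machines. \emph{Journal of the ACM} 13, 1966.
\bibitem[HM10]{HM10} M.~Hochman and T.~Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. \emph{Annals of Mathematics} 171, 2010.
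\bibitem[MM15]{MM15} S.~Macdonell and N.~Mastronardi. Waging simple wars: A complete characterization of two-battlefield Blotto equilibria. \emph{Economic Theory} 58, 2015.
\bibitem[Man60]{Man60} A.~S.~Manne. Linear programming and sequential decisions. \emph{Management Science} 6, 1960.
\bibitem[PRL24]{PRL24} V.~Perchet, P.~Rigollet and T.~Le Gouic. An algorithmic solution to the Blotto game using multimarginal couplings. \emph{Operations Research}, 2024.
\bibitem[PK26]{PK26} V.~Pollatos and A.~Kontogiannis. The complexity of computing Nash equilibria in Colonel Blotto games. arXiv:2610.05956, 2026.
\bibitem[Rob06]{Rob06} B.~Roberson. The Colonel Blotto game. \emph{Economic Theory} 29, 2006.
\bibitem[Sch86]{Sch86} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem[Sio58]{Sio58} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics} 8, 1958.
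\bibitem[SW57]{SW57} M.~Sion and P.~Wolfe. On a game without a value. In \emph{Contributions to the Theory of Games III}, Princeton University Press, 1957.
\bibitem[VL21]{VL21} D.~Q.~Vu and P.~Loiseau. Colonel Blotto games with favoritism: Competitions with pre-allocations and asymmetric effectiveness. \emph{EC}, 2021. arXiv:2106.00617.
\end{thebibliography}

\end{document}
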